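\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rms}[1]{\lVert#1\rVert_{\mathrm{ms}}}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE \bf Where Error Feedback Is Needed in Compressed Distributed Learning: Spanning Trees, Odd Cycles and Effective Resistance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much error feedback is needed for exact linear convergence of distributed learning under unbiased compression. We consider all algorithms that are linear on quadratic costs, with any memory and any amount of local training. Linear convergence is possible if and only if the sets of agents that read a common compressed message connect the network. With point-to-point messages, $N$ agents thus need exactly $N-1$ feedback loops. With broadcasts, they need one loop if the graph is bipartite, and \textit{none} otherwise. When the condition fails, the best mean-square error after $k$ rounds is of order $1/k$. On quadratic costs we find its exact constant, which is the power dissipated in a resistor network, and we show that scale-invariant nonlinear processing cannot improve it. Finally, we give the optimal error for a limited budget of fed-back messages, up to a polynomial factor.
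\end{abstract}

\section{Introduction}\label{sec:intro}
Agents that train a common model over a network often have little bandwidth, and so they compress their messages. To keep the resulting errors from spoiling the model, they add feedback loops in which each sender reuses the output of its own compressor. In this paper we ask \textit{which of these loops are needed, and what is lost when they are opened}.

Our starting point is LT-ADMM-CC, proposed by Ren, Bastianello, Johansson and Parisini \cite{ren}. It combines local training, variance reduction and unbiased compression, and converges linearly to the exact solution when the compression is mild enough. Each agent broadcasts one compressed vector and sends another to each neighbor, and every one of these messages has its own \textit{error feedback} loop. Every sender also reuses its compressed output in \cite{diana,choco,lead,lessbit,cedef}. Tight analyses of particular feedback schemes are available \cite{tight}, as are lower bounds on the linear rate under unbiased compression \cite{he}. These results do not say which loops can be removed.

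With \textit{direct compression} of the iterates, the known rates are sublinear. The method of \cite{qdgd} has mean-square error $O(k^{-a})$ for any $a<1/2$. The order $1/k$ is obtained in \cite{qpdgd} for quantizers of bounded variance, and in \cite{rajagopal} for averaging over noisy links. These are guarantees for specific algorithms, and leave open whether a better design could be much faster.

The closest impossibility results come from \textit{linear coding}. Elias \cite{elias} studied networks of Gaussian channels with one source and one sink, including noisy feedback, and the analogy between such networks and resistors goes back to his work. On a single Gaussian link with noisy feedback, linear codes have zero rate \cite{klw}. Chance and Love \cite{chance} bound their signal-to-noise ratio by a linear function of the block length, and attain the bound asymptotically. In distributed learning every agent holds data, and one realization of a message may be read by several agents. The second feature turns out to decide the rate.

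Our main contributions, which to our knowledge are new, are:
\begin{itemize}
\item We give a necessary and sufficient condition for exact linear convergence, valid at every compression level. On a graph with $N$ agents and $|\mathcal E|$ edges, LT-ADMM-CC closes $N+2|\mathcal E|$ loops. The minimum is $N-1$ with point-to-point messages. With broadcasts it is one on bipartite graphs and zero on all others.

\item When the condition fails, we prove that $1/k$ is the optimal order. For quadratic costs we find the optimal constant on every network, for every placement of the loops and every instance. The lower bound extends to nonquadratic costs and to nonlinear algorithms that are invariant under rescaling.

\item We bound how often the loops must be closed. The best error is exponential in a spanning-tree packing number of the messages, and we identify the base exactly.
\end{itemize}

\section{Algorithm Design and Analysis}
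We first describe a model in which each loop can be open or closed. We then design an algorithm that needs as few loops as possible, and state the upper and lower bounds.

\subsection{Problem Formulation}
The $N\ge2$ agents of a graph $\mathcal G=(\mathcal V,\mathcal E)$ seek
\begin{equation}\label{eq:problem}
x^*=\arg\min_{x\in\R^n}\ \frac1N\sum_{v=1}^N f_v(x).
\end{equation}
Agent $v$ holds $f_v$, has neighbors $\mathcal N_v$, and outputs $x_{v,k}$ after $k$ rounds. The first two assumptions are those of \cite{ren}, with independence over time made explicit.

\begin{assumption}\label{as:costs}
The graph is undirected and connected. Each $f_v$ is $\mu$-strongly convex and $L$-smooth. We set $\kappa=L/\mu$.
\end{assumption}

\begin{assumption}\label{as:comp}
For some $p>1$ and all $x$, the compressor satisfies $\E[\mathcal C(x)]=x$ and $\E\norm{\mathcal C(x)}^2\le p\norm{x}^2$. Each call uses fresh, independent randomness. We set $\omega=p-1$.
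\end{assumption}

\paragraph{Channels and islands}
A \textit{channel} $e$ has a sender $u_e$ and a nonempty set of \textit{readers} $W_e\subseteq\mathcal N_{u_e}\cup\{u_e\}$. The sender chooses an input $s$, and one realization of $\mathcal C(s)$ is given to the readers and to nobody else. The channel has an \textit{error feedback loop} if $u_e\in W_e$. A loop is open if the algorithm ignores its own compressed output, or if the randomness arises on the link and the sender cannot see it.

A \textit{pattern} $\mathcal P$ is a finite list of channels, each usable once per round. For instance, LT-ADMM-CC uses the channels $(v,\mathcal N_v\cup\{v\})$ for the models, and $(v,\{v,w\})$, $w\in\mathcal N_v$, for the edge variables.

\begin{assumption}\label{as:pattern}
For every ordered pair of neighbors $(v,w)$, some channel with sender $v$ is read by $w$.
\end{assumption}

Call two agents \textit{linked} if they read a common channel. The connected components of this relation are the \textit{islands}. Every reader set lies within one island, but the sender may lie outside it.

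\paragraph{The resistor network}
Take the islands as nodes, and for each channel $e$ place a unit resistor between the island of $u_e$ and that of $W_e$. This network is connected by Assumption~\ref{as:pattern}. Fix an agent $i$, let $\mathcal I_1,\dots,\mathcal I_d$ be the islands not containing $i$, and define
$$
D_{je}=\mathbf 1[u_e\in\mathcal I_j]-\mathbf 1[W_e\subseteq\mathcal I_j],\qquad \Lambda=DD^T .
$$
The matrix $\Lambda$ is the Laplacian grounded at the island of $i$, so it is positive definite. Given $q=(q_1,\dots,q_N)\in\R^{nN}$, let $Q\in\R^{n\times d}$ have columns $\sum_{v\in\mathcal I_j}q_v$, and set
\begin{equation}\label{eq:power}
\mathcal R_i(q)=\min_{J:\,JD^T=Q}\ \sum_{e\in\mathcal P}\norm{J_e}^2=\tr(Q\Lambda^{-1}Q^T).
\end{equation}
Here $J_e\in\R^n$ are the columns of $J$, and the minimizer is $J=Q\Lambda^{-1}D$. Thus $\mathcal R_i(q)$ is the power dissipated when each agent $v$ injects a current $q_v$ and agent $i$ collects the total. If only $q_v$ is nonzero, it equals $\norm{q_v}^2$ times the effective resistance between the islands of $v$ and $i$.

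For twice continuously differentiable costs, the relevant currents are
\begin{equation}\label{eq:currents}
q_v=H^{-1}\big(H_vx^*-\nabla f_v(x^*)\big),
\end{equation}
where $H_v=\nabla^2f_v(x^*)$ and $H=\sum_vH_v$. They sum to $x^*$. For the quadratic costs
\begin{equation}\label{eq:quad}
f_v(x)=\tfrac12x^TH_vx-c_v^Tx
\end{equation}
they reduce to $q_v=H^{-1}c_v$.

\paragraph{Algorithms}
An algorithm is \textit{linear} if, on the costs \eqref{eq:quad}, every compressor input and every output of agent $v$ is a linear function of $c_v$ and of the messages that $v$ has read. The coefficient matrices and the order of the messages may depend on the time, the horizon, the pattern, $p$, all the Hessians, and a random seed independent of the compressors. They may not depend on $c=(c_1,\dots,c_N)$ or on the compressor outputs.

Memory and computation are unrestricted. The class contains the usual combinations of gradient and proximal steps, momentum, tracking, averaging and local training, started from zero. It contains LT-ADMM-CC, taking all the component losses of agent $v$ equal to $f_v$.

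\subsection{Algorithm design}\label{subsec:design}
We now show how two linked agents can do the work of a feedback loop, even if neither sees its own compressed messages.

\paragraph{Relay}
To pass a vector $a$ along a path, each agent sends it $M$ times to the next one, which averages what it reads and continues with the average. We call this an $M$-\textit{relay}. It is unbiased and has relative variance $O(1/M)$. The first agent does not learn what the last one obtained, so it cannot correct the error.

\paragraph{Echo}
Suppose that $v$ holds $a$, and that $v$ and $w$ both read channel $e$. Agent $v$ sends $a$ to its neighbor $u_e$ a total of $M$ times, and $u_e$ averages; this step is skipped if $v=u_e$. Then $u_e$ sends the result $M'$ times on $e$, and both $v$ and $w$ average what they read. They now hold \textit{the same} unbiased estimate $y$ of $a$. We call $y/\bar p$ the $(M,M')$-\textit{echo} of $a$, where
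$$
\bar p=(1+\omega/M)(1+\omega/M').
$$
Agent $v$ knows the remainder $a-y/\bar p$, and can echo it in turn. We denote by $\mathcal S_\varepsilon(a)$ the sum of $\lceil 2\log_{4/3}(1/\varepsilon)\rceil$ such successive echoes, with $M=M'=\lceil\omega\rceil$. Both agents know $\mathcal S_\varepsilon(a)$.

Sending successive remainders is a classical idea \cite{sk}, used for compression in \cite{neolithic}. That a broadcast aligns its receivers with each other, rather than with its sender, is the principle of reference-broadcast clock synchronization \cite{rbs}.

\paragraph{Tracking along a tree}
If there is one island, the linked pairs contain a spanning tree $\mathcal T$, whose edges need not be edges of $\mathcal G$. Algorithm~\ref{alg:echo} tracks the model down this tree, and the sums of the gradients up. It uses scalar coefficients and one local gradient per agent and iteration.

\begin{algorithm}[!ht]
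\caption{Gradient descent with echoes}\label{alg:echo}
\begin{algorithmic}[1]
\Require The tree $\mathcal T$, rooted at agent $1$, and $\varepsilon=1/(16N\kappa)$. Each $v\ne1$ and its parent $v'$ both store $x_v$ and $h_v$. All variables start at zero.
\Loop
\For{$v\ne1$, parents before children}
\State $x_v\gets x_v+\mathcal S_\varepsilon(x_{v'}-x_v)$ \Comment{from $v'$ to $v$}
\EndFor
\For{$v\in\mathcal V$, children before parents}
\State $a_v\gets\nabla f_v(x_v)+\sum_{w\text{ child of }v}h_w$
\If{$v\neq1$}
\State $h_v\gets h_v+\mathcal S_\varepsilon(a_v-h_v)$ \Comment{from $v$ to $v'$}
\EndIf
\EndFor
\State $x_1\gets x_1-a_1/(NL)$
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
Assumptions~\ref{as:costs}--\ref{as:pattern} hold throughout, and the proofs are in the Appendix. The upper bounds hold for every compressor. The lower bounds use a \textit{gain compressor} $\mathcal C(x)=\xi x$, where $\xi$ is a scalar with $\E\xi=1$ and $\E\xi^2=p$. An example is to deliver $px$ with probability $1/p$, and zero otherwise.

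\begin{theorem}[Which loops are needed]\label{th:dichotomy}
\
\begin{enumerate}
\item[(i)] If there is one island, Algorithm~\ref{alg:echo} gives $\E\norm{x_{i,k}-x^*}^2\le C\exp(-k/k_0)$ at every agent, where $k_0=O(Np\kappa\log(N\kappa))$ and $C$ depends on the costs.
\item[(ii)] If there are two or more islands, a linear algorithm gives $\E\norm{x_{i,k}-x^*}^2=O(1/k)$ at every agent. With a gain compressor, and for any agent $i$, no linear algorithm gives $o(1/k)$ on all the problems \eqref{eq:quad}.
\end{enumerate}
\end{theorem}

The two kinds of message in LT-ADMM-CC then behave very differently.

\begin{corollary}\label{co:patterns}
For linear algorithms, the following hold.
\begin{enumerate}
\item[(i)] \textit{Point-to-point.} Let each ordered pair of neighbors $(v,w)$ have one channel, read by $\{w\}$ or by $\{v,w\}$. Exact linear convergence can be guaranteed if and only if the edges with a loop in at least one direction contain a spanning tree.
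\item[(ii)] \textit{Broadcast.} Let each agent $v$ have one channel, read by $\mathcal N_v$ or by $\mathcal N_v\cup\{v\}$. Exact linear convergence can be guaranteed if and only if $\mathcal G$ has an odd cycle or at least one agent has a loop.
\end{enumerate}
\end{corollary}

Next we give the exact price of the open loops. Here the algorithm may be redesigned for each horizon $K$.

\begin{theorem}[Exact constant]\label{th:constant}
Fix an agent $i$ and the Hessians in \eqref{eq:quad}.
\begin{enumerate}
\item[(i)] With a gain compressor, suppose that a linear algorithm has $\E\norm{x_{i,K}-x^*}^2\to0$ for every $c$. Then, for every $c$,
$$
\liminf_{K\to\infty}K\,\E\norm{x_{i,K}-x^*}^2\ge\omega\,\mathcal R_i(q).
$$
\item[(ii)] There is a linear algorithm such that, for every $c$,
$$
\E\norm{x_{i,K}-x^*}^2\le\frac{\omega\,\mathcal R_i(q)}{K}+\frac{C\norm{q}^2}{K^{4/3}},
$$
where $C$ depends only on $\mathcal P$ and $p$.
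\end{enumerate}
\end{theorem}

In electrical terms, each channel is a resistor, and error feedback short-circuits it. The lower bound holds on each instance, whatever the amount of local training.

Linearity is not the real obstruction. Call an algorithm \textit{homogeneous} if, given its seed, it follows a fixed schedule of messages and gradient evaluations, finite in each round, with the following property. Every query point, compressor input and output of an agent is a measurable function $\Psi$ of the gradients it has evaluated and the messages it has read, and $\Psi(\lambda\,\cdot)=\lambda\Psi(\cdot)$ for all $\lambda>0$. This allows, for example, step-sizes computed from ratios of norms or inner products, and medians in place of averages.

For $t\in\R^N$, let $f^t_v(x)=\mathrm e^{2t_v}f_v(\mathrm e^{-t_v}x)$. These costs have the same $\mu$ and $L$. Denote their solution by $x^*(t)$, and the expectation over a run on them by $\E_t$.

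\begin{theorem}[Nonlinear algorithms]\label{th:nonlinear}
Let the costs be twice continuously differentiable, with $q$ as in \eqref{eq:currents}. Let the gain $\xi$ be Gamma distributed with mean $1$ and variance $\omega$. For every homogeneous algorithm, agent $i$ and $\delta>0$,
$$
\liminf_{K\to\infty}\ K\sup_{\norm{t}_\infty\le\delta}\E_t\norm{x_{i,K}-x^*(t)}^2\ge\omega\,\mathcal R_i(q).
$$
\end{theorem}

The proof shows that islands can compare their scales only through noisy relative measurements. Such estimation problems are known to be governed by effective resistance \cite{barooah}.

Finally, we let the readers change from message to message, so that a loop can be closed only occasionally. Consider any list of $T$ messages, each with a sender and a reader set as above. For a partition $\Pi$ of $\mathcal V$, let $\ell(\Pi)$ count the messages whose reader set meets more than one block, and define
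\begin{equation}\label{eq:sigma}
\sigma=\min_{|\Pi|\ge2}\ \frac{\ell(\Pi)}{|\Pi|-1}.
\end{equation}
This ratio measures how many disjoint spanning trees the reader sets contain \cite{fkk}. It plays a similar role in secret key generation \cite{pin}.

\begin{theorem}[Feedback budget]\label{th:budget}
Fix such a list, an agent $i$ with final output $x_i$, and the Hessians in \eqref{eq:quad}.
\begin{enumerate}
\item[(i)] With a gain compressor, every linear algorithm that uses these messages, in any order, satisfies
$$
\sup_{\norm{q}=1}\E\norm{x_i-x^*}^2\ge\frac{(1-1/p)^{\sigma}}{N(2+4T/\omega)}.
$$
\item[(ii)] Using these messages and at most $N\sigma^2$ further single-reader messages, which leave $\sigma$ unchanged, a linear algorithm achieves
$$
\E\norm{x_i-x^*}^2\le C(1-1/p)^{\sigma}\norm{q}^2,
$$
where $C$ depends only on $N$ and $p$.
\end{enumerate}
\end{theorem}

Linear convergence therefore requires $\sigma$ to grow linearly with the number of rounds. With point-to-point messages, it requires feedback across every cut in a positive fraction of the rounds.

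We close with two comments on scope. First, Theorems~\ref{th:constant}(i) and~\ref{th:budget}(i) also hold for the random sparsifier of \cite{ren}, which keeps $n/p$ coordinates, provided that the Hessians and the coefficient matrices are diagonal. Each coordinate is then a run with $n=1$ and a gain compressor, and both the error and $\mathcal R_i$ add over coordinates. Second, the lower bounds do not cover digital codes. Since $\mathcal C(0)=0$, agents could spell out binary digits, in an agreed unit, by sending zero or nonzero vectors. Such a scheme is not homogeneous.

\section{Numerical Examples}
We evaluate the bounds on the ring of $N=10$ agents used in \cite{ren}, and on the ring with one more agent. All values are computed in closed form.

Let $f_v(x)=(x-b_v)^2/2$, so that $q_v=b_v/N$. For independent $b_v$ with zero mean and unit variance, the mean of $\mathcal R_i(q)$ is $N^{-2}\sum_vR_{vi}$, where $R_{vi}$ is the effective resistance between the islands of $v$ and $i$. Three cases in Table~\ref{tab:ring} have more than one island.
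\begin{itemize}
\item With point-to-point messages and no loops, each edge carries two resistors. An agent $j$ steps from $i$ has $R_{vi}=j(N-j)/(2N)$, which gives $(N^2-1)/(12N^2)$.
\item If $N-2$ loops join all agents except one $v\ne i$, four parallel resistors remain, which gives $1/(4N^2)$.
\item With broadcasts, no loops and $N$ even, the two sides of the ring are joined by $N$ parallel resistors, which gives $1/(2N^2)$.
\end{itemize}

\begin{table}[!ht]
\centering
\caption{Best asymptotic error after $K$ rounds on a ring.}\label{tab:ring}
\begin{tabular}{lccc}
\hline
Messages & Loops & $N=10$ & $N=11$\\
\hline
point-to-point & $0$ & $33\omega/(400K)$ & $10\omega/(121K)$\\
point-to-point & $N-2$ & $\omega/(400K)$ & $\omega/(484K)$\\
point-to-point & $N-1$ & linear rate & linear rate\\
broadcast & $0$ & $\omega/(200K)$ & linear rate\\
broadcast & $1$ & linear rate & linear rate\\
both, as in \cite{ren} & $3N$ & linear rate & linear rate\\
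\hline
\end{tabular}
\end{table}

On the ring of ten agents, the thirty loops of LT-ADMM-CC can thus be reduced to one, but not to zero. On the ring of eleven, none is needed.

\section{Concluding Remarks}
We characterized the placements of error feedback that allow exact linear convergence under unbiased compression, and found the optimal error for the others. Algorithm~\ref{alg:echo} minimizes the number of loops, and we do not claim that its linear rate is optimal. The constant $\omega\mathcal R_i(q)$ is attained for quadratic costs with known Hessians, at one prescribed agent and horizon. For general costs our upper bound matches only the order $1/k$. Attaining the constant for those costs, and finding the best constant for all agents at once, remain open.

\appendix

We write $\rms{Y}=(\E\norm{Y}^2)^{1/2}$ for a random vector $Y$.

\subsection{Preliminary transformation}
Consider a linear algorithm on \eqref{eq:quad} with a gain compressor, and fix its seed. Number the messages $m=1,\dots,T$ in the order in which they are sent. Message $m$ has sender $u_m$, readers $W_m$, input $s_m$ and output
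$$
y_m=s_m+\nu_m,\qquad \nu_m=(\xi_m-1)s_m .
$$
Write the final output of agent $i$ as $x=s_{T+1}$, with $u_{T+1}=i$. Since $c_v=Hq_v$, there are matrices independent of $q$ such that
\begin{equation}\label{eq:linear}
s_m=P_mq_{u_m}+\sum_{l<m}P_{ml}\,y_l,\qquad 1\le m\le T+1,
\end{equation}
and $P_{ml}=0$ unless $u_m\in W_l$. Set $B_{T+1}=\mathbf I$ and, going backward, $B_l=\sum_{m=l+1}^{T+1}B_mP_{ml}$. For $v\in\mathcal V$ and $U\subseteq\mathcal V$ define
$$
A_v=\sum_{\substack{m\le T+1\\u_m=v}}B_mP_m,\qquad
B^U_l=\sum_{\substack{l<m\le T+1\\u_m\in U}}B_mP_{ml}.
$$
The constraint on $P_{ml}$ gives
\begin{equation}\label{eq:local}
B_l^U=B_l\ \text{ if }W_l\subseteq U,\qquad B_l^U=0\ \text{ if }W_l\cap U=\emptyset .
\end{equation}
The next lemma is a conservation law, in the spirit of Tellegen's theorem for signal-flow graphs \cite{fettweis}. From now on, sums over messages run up to $T$.

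\begin{lemma}\label{lem:kcl}
For every $U\subseteq\mathcal V$ with $i\notin U$,
\begin{equation}\label{eq:kcl}
\sum_{m:\,u_m\in U}B_ms_m-\sum_mB_m^Uy_m=\sum_{v\in U}A_vq_v .
\end{equation}
Moreover,
\begin{equation}\label{eq:mse}
\E\norm{x-x^*}^2=\Big\lVert\sum_v(A_v-\mathbf I)q_v\Big\rVert^2+\omega\sum_m\E\norm{B_ms_m}^2 .
\end{equation}
\end{lemma}
\begin{proof}
Multiplying \eqref{eq:linear} by $B_m$ and summing over the $m$ with $u_m\in U$ gives \eqref{eq:kcl}. Summing instead over all $m\le T+1$ gives $x=\sum_vA_vq_v+\sum_mB_m\nu_m$. The $\nu_m$ are martingale differences, and $\E\norm{B_m\nu_m}^2=\omega\E\norm{B_ms_m}^2$. Since $x^*=\sum_vq_v$, \eqref{eq:mse} follows.
\end{proof}

\subsection{Key bounds}

\begin{lemma}\label{lem:primitives}
For every compressor, conditionally on the past:
\begin{enumerate}
\item[(a)] An $M$-relay of $a$ between any two agents takes at most $NM$ rounds. Its result $y$ has $\E y=a$ and $\E\norm{y-a}^2\le p^N\norm{a}^2/M$.
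\item[(b)] An echo satisfies $\E\norm{a-y/\bar p}^2\le(1-1/\bar p)\norm{a}^2$.
\item[(c)] For $\varepsilon\in(0,1)$, computing $\mathcal S_\varepsilon(a)$ takes $O(p\log(2/\varepsilon))$ rounds, and $\E\norm{a-\mathcal S_\varepsilon(a)}^2\le\varepsilon^2\norm{a}^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Averaging $M$ independent compressions preserves the mean, and multiplies the second moment by at most $1+\omega/M$. A shortest path has fewer than $N$ edges and $(1+\omega/M)^N-1\le p^N/M$, which gives (a). In an echo, $\E y=a$ and $\E\norm{y}^2\le\bar p\norm{a}^2$, so expanding the square gives (b). For $M=M'=\lceil\omega\rceil$ we have $\bar p\le4$. Each echo then takes at most $2\lceil\omega\rceil$ rounds and multiplies the second moment of the remainder by at most $3/4$, which gives (c).
\end{proof}

\begin{lemma}\label{lem:regression}
In \eqref{eq:linear}, let $q$ be standard Gaussian and independent of the gains. Let $z\in\R^{nb}$ be a linear function of $q$ with $\E zz^T\succeq\mathbf I$. If $\hat z$ is a linear function of $\ell$ of the outputs $y_m$, then
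$$
\E\norm{z-\hat z}^2\ge nb\,(1-1/p)^{\ell/b}.
$$
\end{lemma}
\begin{proof}
Reveal the $\ell$ outputs in the order in which they are sent. Let $\mathcal H$ be the span, in the space of square-integrable scalar random variables, of the entries revealed so far. Let $\tilde z$ be $z$ minus its entrywise projection on $\mathcal H$, and $\Sigma=\E\tilde z\tilde z^T$. Let $\Sigma^+$ be the same matrix after the next output $y_m$ is revealed.

Take $w=\alpha^T\tilde z$ with $\alpha\in\R^{nb}$, and any $g\in\mathcal H$ and $\beta\in\R^n$. Let $\tilde s$ be the component of $\beta^Ts_m$ orthogonal to $\mathcal H$. The gain $\xi_m$ is independent of $(w,g,s_m)$, so
\begin{align*}
\E(w-g-\beta^Ty_m)^2&=\E(w-g-\beta^Ts_m)^2+\omega\E(\beta^Ts_m)^2\\
&\ge\E(w-\tilde s)^2+\omega\E\tilde s^2\ \ge\ \tfrac{\omega}{1+\omega}\E w^2 .
\end{align*}
Minimizing over $g$ and $\beta$ shows that $\Sigma^+\succeq(1-1/p)\Sigma$. Also $\Sigma-\Sigma^+$ has rank at most $n$, because $\dim\mathcal H$ grows by at most $n$. Hence at most $n$ eigenvalues of $\Sigma^{-1/2}\Sigma^+\Sigma^{-1/2}$ differ from $1$, and $\det\Sigma^+\ge(1-1/p)^n\det\Sigma$.

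Initially $\det\Sigma\ge1$. At the end, $\E\norm{z-\hat z}^2\ge\tr\Sigma\ge nb(\det\Sigma)^{1/(nb)}$, which is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:constant}}
\textit{(i)} Fix the seed, and let $J_e$ be the sum of $B_m\E s_m$ over the at most $K$ messages sent on channel $e$. Every reader set is either contained in an island $\mathcal I_j$ or disjoint from it. Taking expectations in \eqref{eq:kcl}, and using \eqref{eq:local} and $\E y_m=\E s_m$, we obtain
$$
\sum_eD_{je}J_e=\sum_{v\in\mathcal I_j}A_vq_v,\qquad j=1,\dots,d .
$$
So $J$ is feasible in \eqref{eq:power} for the currents $A_vq_v$. By \eqref{eq:mse}, Jensen's inequality and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:finite}
\begin{aligned}
\E\norm{x-x^*}^2&\ge\omega\sum_m\norm{B_m\E s_m}^2\ge\frac\omega K\sum_e\norm{J_e}^2\\
&\ge\frac{\omega}{K}\,\mathcal R_i(A_1q_1,\dots,A_Nq_N).
\end{aligned}
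\end{equation}
The matrices $A_v$ depend on $K$ and the seed, but not on $c$. Apply \eqref{eq:mse} to the problem in which every vector other than $c_v$ is replaced by zero. Convergence on that problem implies that $A_vq_v\to q_v$ in mean square over the seed. Since $\mathcal R_i$ is a fixed quadratic form, averaging \eqref{eq:finite} over the seed and letting $K\to\infty$ proves (i).

\textit{(ii)} Constants in this part depend only on $\mathcal P$ and $p$. We may assume that $K$ is large, since otherwise the output $0$ suffices. Let $M=\lceil K^{2/3}\rceil$. The minimizer in \eqref{eq:power} has the form $J_e=\sum_v\varphi_{ev}q_v$, with scalars $\varphi_{ev}$ that depend only on $\mathcal P$ and $i$. The algorithm has four phases. Phases 1, 3 and 4 take $O(M)$ rounds, and phase 2 takes the remaining $K'=K-O(M)$.

\textit{Phase 1.} For each $e$ and $v$, agent $v$ passes $\varphi_{ev}q_v$ to $u_e$ by an $M$-relay. Adding the results, $u_e$ obtains $\hat J_e$ with $\E\hat J_e=J_e$ and $\E\norm{\hat J_e-J_e}^2=O(\norm q^2/M)$.

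\textit{Phase 2.} Every channel $e$ carries the input $\hat J_e$ in each round. A designated reader $w_e$ computes the average $Y_e$ of the outputs. Each agent then forms
$$
r_v=q_v-\sum_{e:\,u_e=v}\hat J_e+\sum_{e:\,w_e=v}Y_e .
$$
We have $\sum_vr_v-x^*=\sum_e(Y_e-\hat J_e)$. Given phase 1, these terms are independent and have zero mean. Therefore
\begin{equation}\label{eq:phase2}
\begin{aligned}
\E\Big\lVert\sum_vr_v-x^*\Big\rVert^2&\le\frac\omega{K'}\sum_e\E\norm{\hat J_e}^2\\
&=\frac{\omega\mathcal R_i(q)}K+O(\norm q^2K^{-4/3}).
\end{aligned}
\end{equation}
Write $r_{\mathcal I}=\sum_{v\in\mathcal I}r_v$ for an island $\mathcal I$. If $i\notin\mathcal I$, the constraint in \eqref{eq:power} gives
$$
r_{\mathcal I}=\sum_{e:\,W_e\subseteq\mathcal I}(Y_e-J_e)-\sum_{e:\,u_e\in\mathcal I}(\hat J_e-J_e),
$$
and so $\E\norm{r_{\mathcal I}}^2=O(\norm q^2/M)$.

\textit{Phase 3.} Each island has a spanning tree of linked pairs, rooted at a leader, with $i$ leading its own island. Partial sums of the $r_v$ are passed up this tree using $\mathcal S_{1/K}$. Every $r_v$ has $\rms{r_v}=O(\norm q)$. By Lemma~\ref{lem:primitives}(c), after $O(\log K)$ rounds the leader holds $\tilde r_{\mathcal I}$ with $\rms{\tilde r_{\mathcal I}-r_{\mathcal I}}=O(\norm q/K)$. By the triangle inequality, replacing $\sum_vr_v$ with $\sum_{\mathcal I}\tilde r_{\mathcal I}$ in \eqref{eq:phase2} adds $O(\norm q^2K^{-3/2})$.

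\textit{Phase 4.} Every other leader passes $\tilde r_{\mathcal I}$ to $i$ by an $M$-relay, and $i$ outputs the sum over all islands. The relayed vectors have second moment $O(\norm q^2/M)$. The new errors have zero conditional mean, so by Lemma~\ref{lem:primitives}(a) they add $O(\norm q^2/M^2)=O(\norm q^2K^{-4/3})$. All the operations are linear, which proves (ii).

\subsection{Proof of Theorem~\ref{th:dichotomy} and Corollary~\ref{co:patterns}}
We use the standard fact that $x\mapsto x-\sum_v\nabla f_v(x)/(NL)$ is a $(1-1/\kappa)$-contraction with fixed point $x^*$.

\textit{(i)} Let $\mathcal T_v$ be the set of agents in the subtree of $v$, and $h_v^*=\sum_{w\in\mathcal T_v}\nabla f_w(x^*)$. At the start of an iteration, let $\Delta$ be the smallest number such that $\rms{x_1-x^*}\le\Delta$ and, for all $v\ne1$,
$$
\rms{x_v-x^*}\le2\Delta,\qquad\rms{h_v-h_v^*}\le2NL\Delta .
$$
Let $x_v^+$ and $h_v^+$ be the values after the two passes, just before the root is updated, so that $x_1^+=x_1$.

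In the downward pass, if $\rms{x_{v'}^+-x_1}\le\Delta$, then $\rms{x_{v'}^+-x_v}\le4\Delta$. Lemma~\ref{lem:primitives}(c) then gives $\rms{x_v^+-x_{v'}^+}\le4\varepsilon\Delta$. Since $4N\varepsilon\le1$, induction on the depth yields
\begin{equation}\label{eq:down}
\rms{x_v^+-x_1}\le4N\varepsilon\Delta .
\end{equation}

For the upward pass, let $g_v=\sum_{w\in\mathcal T_v}\nabla f_w(x_1)$, so that $\rms{g_v-h_v^*}\le NL\Delta$. We claim that for $v\neq1$
\begin{equation}\label{eq:up}
\rms{h_v^+-g_v}\le8|\mathcal T_v|NL\varepsilon\Delta .
\end{equation}
If this holds for the children of $v$, then \eqref{eq:down} gives
\begin{equation}\label{eq:av}
\rms{a_v-g_v}\le(8|\mathcal T_v|-4)NL\varepsilon\Delta\le NL\Delta .
\end{equation}
Hence $\rms{a_v-h_v}\le4NL\Delta$, and $\rms{h_v^+-a_v}\le4NL\varepsilon\Delta$. Together with \eqref{eq:av}, this proves \eqref{eq:up}.

The bound \eqref{eq:av} also holds at the root. The error of the updated $x_1$ is therefore at most $(1-1/\kappa+8N\varepsilon)\Delta=(1-1/(2\kappa))\Delta$. By \eqref{eq:down} and \eqref{eq:up}, $\rms{x_v^+-x^*}\le\frac32\Delta$ and $\rms{h_v^+-h_v^*}\le\frac32NL\Delta$. So each iteration multiplies $\Delta$ by at most
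$$
\max\{3/4,\ 1-1/(2\kappa)\}\le1-1/(4\kappa).
$$
An iteration makes $2(N-1)$ calls to $\mathcal S_\varepsilon$ and takes $O(Np\log(N\kappa))$ rounds, which proves (i).

\textit{(ii)} For the lower bound, apply Theorem~\ref{th:constant}(i) with only $c_v$ nonzero, where $v$ is outside the island of $i$. Then $\mathcal R_i(q)>0$.

For the upper bound, let $\theta=1-1/(4\kappa)$ and $\varepsilon_j=\theta^j/(6\kappa)$, and start from $x_1=0$. In iteration $j$, agent $1$ relays $x_1$ to each $v$, which takes the result as $x_v$ and relays $\nabla f_v(x_v)$ back. All relays use $M=\lceil p^N/\varepsilon_j^2\rceil$. Agent $1$ then takes a step of size $1/(NL)$ against the sum of the gradients it has obtained.

By Lemma~\ref{lem:primitives}(a), $\rms{x_v-x_1}\le\varepsilon_j\rms{x_1}$. The gradient obtained from $v$ thus differs from $\nabla f_v(x_1)$ by at most $\varepsilon_j(3L\rms{x_1}+\norm{\nabla f_v(0)})$ in the norm $\rms{\cdot}$. Writing $\Delta_j=\rms{x_1-x^*}$ at iteration $j$, we get
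$$
\Delta_{j+1}\le\Big(1-\frac1{2\kappa}\Big)\Delta_j+\varepsilon_j\Big(3\norm{x^*}+\max_v\frac{\norm{\nabla f_v(0)}}L\Big).
$$
Hence $\Delta_j=O(\theta^j)$, and the same holds for every $\rms{x_v-x^*}$. Iteration $j$ ends by round $O(\theta^{-2j})$, so the mean-square error at round $k$ is $O(1/k)$.

\textit{Corollary~\ref{co:patterns}.} With point-to-point channels, two agents are linked exactly when the edge between them has a loop. With broadcasts and no loops, they are linked exactly when they have a common neighbor. Two agents then share an island if and only if a walk of even length joins them. This gives one island if $\mathcal G$ has an odd cycle, and the two sides of $\mathcal G$ otherwise. A loop at any agent links it to its neighbors and merges the two sides.

\subsection{Proof of Theorem~\ref{th:nonlinear}}
If $d=0$ there is nothing to prove. Otherwise fix the seed. Restrict $t$ to be constant on islands and zero on the island of $i$, and identify it with a vector in $\R^d$. For a message $m$ on channel $e$, let $D_e$ be the corresponding column of $D$, and set
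$$
\eta_m=D_e^Tt,\qquad\zeta_m=\mathrm e^{\eta_m}\xi_m .
$$
Note that $\eta_m=t_{u_e}-t_w$ for every reader $w\in W_e$.

Compare the run on $f^t$ with gains $\xi$ to the run on $f$ with gains $\zeta$. Every variable of agent $v$ in the first run is $\mathrm e^{t_v}$ times its value in the second. This follows by induction along the schedule, from homogeneity and the identities
$$
\nabla f_v^t(\mathrm e^{t_v}x)=\mathrm e^{t_v}\nabla f_v(x),\qquad
\xi_m\mathrm e^{t_{u_e}}s=\mathrm e^{t_w}\zeta_ms .
$$
Since $t_i=0$, we have $x_{i,K}=X(\zeta)$ for a function $X$ that does not depend on $t$. Agent $i$ is thus estimating $x^*(t)$ from $\zeta$, and we follow the proof of the van Trees inequality \cite{gill}.

The $\zeta_m$ are independent Gamma variables with shape $1/\omega$ and mean $\mathrm e^{\eta_m}$. Up to terms free of $t$, their joint log-density is
$$
\log\rho_t(\zeta)=-\frac1\omega\sum_m(\eta_m+\zeta_m\mathrm e^{-\eta_m}).
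$$
Message $m$ contributes $D_e(\xi_m-1)/\omega$ to its gradient in $t$. The gradient therefore has mean zero and covariance at most $K\Lambda/\omega$.

For $0<\delta'\le\delta$, draw $t$ from the density $\phi(t)=\prod_{j=1}^d\cos^2(\pi t_j/(2\delta'))/\delta'$ on $[-\delta',\delta']^d$. It vanishes on the boundary and has Fisher information $(\pi/\delta')^2\mathbf I$. Thus $\psi=\nabla_t\log(\phi(t)\rho_t(\zeta))$ satisfies
$$
\E\psi\psi^T\preceq F:=K\Lambda/\omega+(\pi/\delta')^2\mathbf I .
$$
Apply the implicit function theorem to $\sum_v\mathrm e^{t_v}\nabla f_v(\mathrm e^{-t_v}x)=0$. It shows that $x^*(t)$ is continuously differentiable, and by \eqref{eq:currents} its Jacobian at $0$ is $Q$. Let $Q'$ be the average of the Jacobian under $\phi$.

Set $Z=X(\zeta)-x^*(t)$. If $\E\norm Z^2<\infty$, then $Z\psi^T$ is integrable, and integration by parts in $t$ gives $\E Z\psi^T=Q'$. Expanding $\E\norm{Z-Q'F^{-1}\psi}^2\ge0$ yields
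$$
\E\norm Z^2\ge\tr(Q'F^{-1}Q'^T).
$$
This also holds if the left side is infinite, and the right side does not depend on the seed. The supremum in the theorem is at least the average of the error under $\phi$. Finally, $KF^{-1}\to\omega\Lambda^{-1}$ as $K\to\infty$, and $Q'\to Q$ as $\delta'\to0$. The claim follows from \eqref{eq:power}.

\subsection{Proof of Theorem~\ref{th:budget}}
\textit{(i)} Fix the seed and draw $q$ as in Lemma~\ref{lem:regression}. By \eqref{eq:mse}, the average error is
$$
\Gamma=\sum_v\E\norm{(A_v-\mathbf I)q_v}^2+\omega\sum_m\E\norm{B_ms_m}^2 .
$$
Let the partition $U_0,\dots,U_b$ attain \eqref{eq:sigma}, with $i\in U_0$. Call a message \textit{split} if its reader set meets several blocks; there are $b\sigma$ such messages. For $j=1,\dots,b$ set
$$
z_j=\sum_{v\in U_j}q_v,\qquad\hat z_j=-\sum_{m\text{ split}}B_m^{U_j}y_m,
$$
and $\chi_{jm}=\mathbf 1[u_m\in U_j]-\mathbf 1[W_m\subseteq U_j]$. By \eqref{eq:local} and \eqref{eq:kcl},
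\begin{align*}
z_j-\hat z_j={}&\Big[\sum_{v\in U_j}(\mathbf I-A_v)q_v-\sum_{m:\,W_m\subseteq U_j}B_m\nu_m\Big]\\
&+\sum_m\chi_{jm}B_ms_m .
\end{align*}
Stack these identities over $j$. The terms in brackets are mutually orthogonal, and each occurs for at most one $j$. Their stack therefore has second moment at most $\Gamma$. For each $m$, at most two of the $\chi_{jm}$ are nonzero. The stack of the last sums thus has root mean square at most $\sqrt2\sum_m\rms{B_ms_m}\le\sqrt{2T\Gamma/\omega}$.

Since $\E zz^T\succeq\mathbf I$, Lemma~\ref{lem:regression} gives
$$
nb(1-1/p)^\sigma\le\E\norm{z-\hat z}^2\le(2+4T/\omega)\,\Gamma .
$$
Now average over the seed. The mean-square error is homogeneous of degree two in $q$, and $\E\norm q^2=nN$, so (i) follows.

\textit{(ii)} Let $M=\lfloor\sigma\rfloor$. If $M=0$, output zero. Otherwise we use the theorem of Frank, Kir\'aly and Kriesell \cite{fkk}, which extends that of Tutte and Nash-Williams to hypergraphs, in the following form. \textit{If $\ell(\Pi)\ge M(|\Pi|-1)$ for every partition $\Pi$, then there are $M$ disjoint families of $N-1$ messages, and a pair of readers of each of these messages, such that the pairs in each family form a spanning tree on $\mathcal V$.}

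Group together the families that give the same tree. There are at most $N^{N-2}$ groups. Each agent keeps a vector $r_v$, initially $q_v$, and the groups are treated one after another. For a group of $g$ families, root its tree at $i$ and visit the agents $v\ne i$, children before parents. The pair formed by $v$ and its parent has $g$ messages assigned to it. With each of them, the two agents compute an $(M,1)$-echo of the current $r_v$. Agent $v$ subtracts the echo from $r_v$, and the parent adds it to its own vector.

These steps preserve $\sum_vr_v=x^*$. They use at most $(N-1)M^2\le N\sigma^2$ further messages, each with one reader.

Let $\Delta=\sum_{v\ne i}\rms{r_v}$ and
$$
\lambda=1-\frac{1}{p(1+\omega/M)}\le\Big(1-\frac1p\Big)\Big(1+\frac1M\Big).
$$
By Lemma~\ref{lem:primitives}(b), visiting $v$ multiplies $\rms{r_v}$ by at most $\lambda^{g/2}$. The parent receives the difference between the old and the new $r_v$, so a visit at most triples $\Delta$. After its visit, $r_v$ does not change within the group. Hence the group multiplies $\Delta$ by at most $N3^N\lambda^{g/2}$.

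The group sizes sum to $M$, and $\lambda^M\le\mathrm e\,(1-1/p)^M$. Since $M>\sigma-1$, at the end $\Delta^2\le C(1-1/p)^\sigma\norm q^2$, with $C$ depending only on $N$ and $p$. Agent $i$ outputs $r_i$, and $\rms{r_i-x^*}\le\Delta$ proves (ii).

\end{document}
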